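\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\HH{\mathbb{H}}
\newcommand\cF{\mathcal{F}}
\newcommand\cK{\mathcal{K}}
\newcommand\cV{\mathcal{V}}
\newcommand\bB{\mathbf{B}}
\newcommand\bG{\mathbf{G}}
\newcommand\bN{\mathbf{N}}
\newcommand\bR{\mathbf{R}}
\newcommand\bX{\mathbf{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Contrastive Principal Component Analysis\\ for High-Dimensional Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
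Contrastive principal component analysis (CPCA) and its probabilistic version (PCPCA) look for variation that is present in a foreground dataset and absent from a background dataset. How much of this variation can any method recover? We answer this question for Gaussian data with background covariance $\Sigma$ and foreground covariance $\Sigma+WW^\top$, when the dimension grows in proportion to both sample sizes. The matrix $W$ has bounded norm and a fixed number $d$ of columns, and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. The spectrum of $\Sigma$ and its alignment with $W$ are otherwise arbitrary. For both scores and loadings, we find the exact limiting accuracy of an oracle that knows $(\Sigma,W)$ up to a rotation of the features, together with the sharp threshold for recovery. We then construct one polynomial-time estimator, given only the data and $d$, that asymptotically matches the oracle on every such instance. We also give instances on which this estimator recovers almost all of the loading, while CPCA and PCPCA recover almost none of it at every value of their contrast parameter.
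\end{abstract}

\section{Introduction}
Principal component analysis (PCA, \citealp{hotelling}) has a detailed high-dimensional theory. When a low-rank signal is observed in white noise, there is a threshold below which the leading principal components are uninformative, and a formula for their accuracy above it \citep{bbp,paul}. These results tell an analyst what to expect from a study of a given size.

In case-control studies, however, the nuisance variation is far from white. It may be much stronger than the signal, and it must be learned from a control sample that is small relative to the dimension. Contrastive PCA (CPCA, \citealp{abid}) addresses this by subtracting a multiple $\gamma$ of the background covariance from the foreground covariance. \citet{li} derived the same subspace from a ratio of likelihoods, which gave probabilistic contrastive PCA (PCPCA). Much of their paper concerns which values of $\gamma$ are admissible and how to choose among them. Many related methods have followed \citep{hawke}, including automatic choices of $\gamma$ \citep{fujiwara} and objectives that omit it \citep{oliveira}. This literature leaves open how well a contrastive method could possibly do, and whether some value of $\gamma$ gets there.

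In this paper, we settle both questions for Gaussian data in which the foreground covariance exceeds the background covariance by a positive semidefinite matrix of fixed rank. We work in the proportional regime, with bounded signal and a well-conditioned background. Our starting point is to pool the two groups. Two facts then distinguish the latent scores from a random direction in sample space: they vanish on the background samples, and they are spread over the eigenvectors of the pooled Gram matrix in an atypical way. We prove that these two facts contain all the information that matters in the limit.

Our contributions are the following. First, we show that CPCA and PCPCA can miss, at every $\gamma$, a loading that is almost perfectly recoverable (Theorem~\ref{thm:fail}). Next, we compute the exact limiting accuracy of an oracle that knows the model up to a rotation of the features (Theorem~\ref{thm:limit}). This bounds every rotation-equivariant method on every instance. Then, we obtain the sharp threshold for recovery (Theorem~\ref{thm:threshold}). For one contrastive dimension, a $\chi^2$ divergence between two explicit spectral measures must exceed the ratio of the foreground and background sample sizes. Finally, we give one estimator that attains the oracle's limit without knowing the model parameters (Theorem~\ref{thm:adapt}). It tunes itself by hiding some background samples in the foreground, a device that can also select $\gamma$ for CPCA.

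Section~\ref{sec:background} reviews earlier methods and theory. Section~\ref{sec:cpca} states the model and examines CPCA within it. Section~\ref{sec:limit} gives the limit and the threshold, and Section~\ref{sec:method} gives the estimator. All proofs are deferred to the Appendix.

\section{Background}\label{sec:background}
\subsection{Contrastive PCA (CPCA)}
Let $X\in\RR^{n\times D}$ and $Y\in\RR^{m\times D}$ hold the foreground and background samples as rows, and let $C_X=X^\top X/n$ and $C_Y=Y^\top Y/m$. For $\gamma\ge0$, the loadings of CPCA are the $d$ leading eigenvectors of $C_X-\gamma C_Y$. The scores associated with a loading $v$ are the entries of $Xv$.

\subsection{Probabilistic CPCA (PCPCA)}
PCPCA fits a probabilistic PCA model by maximizing $p(X\mid\theta)/p(Y\mid\theta)^\gamma$. By Theorem 3 of \citet{li}, its loadings are rescaled leading eigenvectors of $nC_X-\gamma mC_Y$, up to a rotation of the latent space. Every subspace returned by PCPCA is therefore returned by CPCA for some contrast parameter.

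\subsection{High-dimensional theory}
\citet{yoon} prove guarantees for a contrastive estimator when both covariances are finite-rank perturbations of a multiple of the identity. For a general background and $m>D$, one can whiten by $C_Y$. The resulting spiked Fisher matrix has a known phase transition \citep{nadakuditi,wang} and known optimal singular value shrinkers \citep{gavish}. These results concern particular families of estimators.

Optimality among all estimators has been studied for spiked matrices with rotationally invariant noise \citep{barbier}. In the rectangular case, \citet{chenoamp} analyze a message passing algorithm, and \citet{chen} predict the optimal error by the non-rigorous replica method. There the signal has rank one and is independent of the noise, and the noise law is known. We allow any fixed rank and any alignment between signal and noise covariance, and our estimator knows neither. To our knowledge, the optimal accuracy was not previously known in this setting.

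Several of our ideas have precedents. Optimal preprocessing for spectral methods was developed for phase retrieval by \citet{mondelli} and \citet{luo}, and for Haar designs by \citet{dudeja}. The rank-one case of our fixed point equation has the form found in that literature. Matrix-valued preprocessing appears in multi-index models \citep{krzakala}. Lemma~\ref{lem:mw} adapts the averaging of two opposite slow rotations that \citet{pfister} used to prove the Mermin--Wagner theorem. Our decoys are in the spirit of target-decoy searches in proteomics \citep{elias}.

\section{What one contrast parameter can do}\label{sec:cpca}
\subsection{The model}
We consider independent samples
\begin{equation}\label{eq:model}
x_i=Wz_i+\epsilon_i,\qquad y_j=\epsilon_{n+j},\qquad z_i\sim N(0,I_d),\quad \epsilon_1,\dots,\epsilon_{n+m}\sim N(0,\Sigma),
\end{equation}
with $W\in\RR^{D\times d}$. This is the contrastive latent variable model of \citet{severson} with an unrestricted shared covariance. It is also the Gaussian population used in the posterior theory of \citet{li}, in the case where the two covariances differ by $WW^\top$. Set
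\[
N=n+m,\qquad M=\frac1{\sqrt N}\begin{pmatrix}X\\Y\end{pmatrix},\qquad K=MM^\top,\qquad S=M^\top M.
\]
Let $Z\in\RR^{N\times d}$ have rows $z_1^\top,\dots,z_n^\top$ followed by $m$ zero rows. The targets are the \emph{loadings} $W$ and the normalized \emph{scores} $U=Z(Z^\top Z)^{-1/2}$.

\subsection{CPCA as a spectral filter}
Let $P$ project $\RR^N$ onto the foreground coordinates. If $(C_X-\gamma C_Y)v=\theta v$ with $\theta>0$, then $u=PMv$ satisfies
\[
PK\Big(\theta I+\frac{\gamma N}{m}K\Big)^{-1}Pu=\Big(\frac Nn+\frac{\gamma N}m\Big)^{-1}u.
\]
Thus CPCA applies an increasing filter of ridge type to $K$ and takes an eigenvector of the foreground block. Tuning $\gamma$ only moves within this family, and that restriction can be costly.

\begin{theorem}\label{thm:fail}
Let $N$ be a multiple of $4$, $n=m$, $D=N$, $d=1$, $\Sigma=\diag(L^2I_{3N/4},I_{N/4})$ and $W=\sqrt L\,e_D$. There is an absolute constant $C$ such that, for each fixed $L\ge1$, the following hold with probability tending to one.
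\begin{enumerate}
\item Simultaneously for all $\gamma\in[0,\infty)$, every leading unit eigenvector $v$ of $C_X-\gamma C_Y$ satisfies $(v^\top W)^2\le (C/L)\|W\|^2$.
\item The unit eigenvector $v$ of $S$ for its $(3N/4+1)$st largest eigenvalue satisfies $(v^\top W)^2\ge(1-C/L)\|W\|^2$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{pf:fail} for the proof. The second estimator must be told where in the spectrum to look. The estimator of Section~\ref{sec:method} does at least as well in the limit without being told.

\section{The limit of contrastive dimension reduction}\label{sec:limit}
\begin{assumption}\label{as}
The integer $d$ and the constant $\kappa$ are fixed. As $N\to\infty$, $m/N\to\alpha\in(0,1)$ and $D/N\to c\in(0,\infty)$, while $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\|W\|_{\rm op}^2\le\kappa$. There are a probability measure $H$ and a $d\times d$ matrix-valued measure $G$ such that, for all continuous $f$,
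\[
D^{-1}\tr f(\Sigma)\to\int f\,dH,\qquad W^\top f(\Sigma)W\to\int f\,dG.
\]
\end{assumption}
We write $\beta=1-\alpha$. The limits $H$ and $G$ always exist along a subsequence, so they impose no structure on $(\Sigma,W)$.

\subsection{The oracle}
An estimator is a data-dependent orthogonal projection $\widehat\Pi$ of rank at most $d$, on $\RR^N$ for scores and on $\RR^D$ for loadings. We measure accuracy by $\|\widehat\Pi U\|_F^2$ and $\|\widehat\Pi W\|_F^2$. The first is the sum of squared cosines of the principal angles with the true scores. The second is the population foreground variance minus background variance in the chosen subspace.

\begin{definition}
The oracle accuracies at $(\Sigma,W)$ are
\[
\cV_N^{\rm sc}=\sup_{\widehat\Pi}\inf_{O\in{\rm O}(D)}\EE_{O\Sigma O^\top,OW}\|\widehat\Pi U\|_F^2,\qquad
\cV_N^{\rm ld}=\sup_{\widehat\Pi}\inf_{O\in{\rm O}(D)}\EE_{O\Sigma O^\top,OW}\|\widehat\Pi OW\|_F^2,
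\]
where the suprema are over all estimators.
\end{definition}
The oracle knows every eigenvalue of $\Sigma$ and every coordinate of $W$ in the eigenbasis of $\Sigma$, and it has unlimited computation. A method that is equivariant under rotations of the features has the same accuracy for all $O$. So its expected accuracy at $(\Sigma,W)$ itself is at most the oracle's. This applies to PCA, CPCA, PCPCA and whitening, even when they are tuned using the true parameters.

\subsection{Spectral measures of the pooled data}
For $\operatorname{Im}\zeta>0$, let $s=s(\zeta)$ be the solution with positive imaginary part of the Marchenko--Pastur equation, and define $\Gamma$ from it:
\[
\frac1s=-\zeta+c\int\frac{\sigma\,dH(\sigma)}{1+\sigma s},\qquad \Gamma=\int\frac{dG(\sigma)}{1+\sigma s}.
\]
Then $s=\int(\lambda-\zeta)^{-1}d\mu(\lambda)$, where $\mu$ is the limiting eigenvalue distribution of $K$ \citep{silverstein}. Put $\Omega=I+\beta\int\sigma^{-1}dG(\sigma)$.

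\begin{lemma}\label{lem:measures}
Under Assumption~\ref{as}, for continuous $f$, $U^\top f(K)U\to\int f\,d\nu$ and $U^\top f(K)MW\to\int f\,d\xi$ in probability. The matrix measures $\nu$ and $\xi$ have Stieltjes transforms
\begin{equation}\label{eq:stieltjes}
s_\nu=(s^{-1}I+\beta\Gamma)^{-1},\qquad s_\xi=\beta^{-1/2}(I-s_\nu/s).
\end{equation}
Moreover $\nu\succeq\Omega^{-1}\mu$, and $d\xi=\lambda\,d\nu\,h$ for a matrix function $h$ with $\int\lambda\tr(h^\top d\nu\,h)<\infty$.
\end{lemma}
See Appendix~\ref{pf:measures} for the proof. A random direction in $\RR^N$ is spread over the spectrum of $K$ according to $\mu$, whereas the scores are spread according to $\nu$. Write
\[
d\nu=\rho\,d\mu+d\nu_s,
\]
where $\nu_s$ is singular with respect to $\mu$. The part $\nu_s$ accounts for outlying eigenvalues, and the $d\times d$ density $\rho$ describes the signal inside the bulk.

\begin{lemma}\label{lem:fixed}
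For each $a\in(0,1)$, the equation
\begin{equation}\label{eq:fixed}
\int(\rho^{-1}+T)^{-1}d\mu=a\,(aI+T)^{-1}
\end{equation}
has a largest positive semidefinite solution $T_a$. It is nondecreasing and left-continuous in $a$.
\end{lemma}
The proof, in Appendix~\ref{pf:fixed}, obtains $T_a$ by a monotone iteration.

\subsection{The exact limit}
\begin{theorem}\label{thm:limit}
Under Assumption~\ref{as}, let $T=T_\alpha$ and $d\bar\nu=d\nu-(\rho^{-1}+T)^{-1}d\mu$. Then
\begin{equation}\label{eq:limit}
\cV_N^{\rm sc}\to\tr\big[T(\alpha I+T)^{-1}\big],\qquad
\cV_N^{\rm ld}\to\int\lambda\tr\big(h^\top d\bar\nu\,h\big).
\end{equation}
The limits are unchanged if the oracle may return projections of rank at most $d_N$, where $d\le d_N=o(N)$.
\end{theorem}
See Appendix~\ref{pf:limit} for the proof. The difficulty is that the unknown eigenvectors of $\Sigma$ form a nuisance parameter of dimension of order $N^2$, and the likelihood integrated over them has no usable closed form. We do not evaluate it. Instead, we show by convexity that it barely changes under rotations within narrow bands of the spectrum of $S$. An integration by parts then identifies the part of $U$ that no estimator can predict.

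\subsection{The threshold}
Set $\chi=\infty$ if $\nu_s\ne0$, and otherwise
\[
\chi=\sup\Big\{\int\tr(B\rho B\rho)\,d\mu:\ B\succeq0,\ \|B\|_F=1\Big\}.
\]
\begin{theorem}\label{thm:threshold}
Under Assumption~\ref{as}, both limits in \eqref{eq:limit} are positive if $\alpha\chi>1$, and both are zero if $\alpha\chi\le1$. In particular, for $d=1$ they are positive if and only if
\[
\chi^2(\nu\,\|\,\mu)>\lim\frac nm,
\]
where $\chi^2(\nu\,\|\,\mu)=\int(\rho-1)^2d\mu$ if $\nu_s=0$ and is infinite otherwise.
\end{theorem}
See Appendix~\ref{pf:threshold} for the proof.

\begin{remark}
Take $\Sigma=I$, $d=1$ and $b=\beta\|W\|^2<\sqrt c$. Then \eqref{eq:stieltjes} gives $1/\rho=1+b-b\lambda/(c+b)$ and $\chi=(1-b^2/c)^{-1}$. The criterion becomes $\|W\|^4>\lim D/n$, the classical threshold for PCA on the foreground alone. This is as it should be, since here the oracle knows $\Sigma$ and has no use for the background.
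\end{remark}

\section{Filtered contrastive PCA}\label{sec:method}
For a function $g$ with values in $\RR^{d\times d}$, define a linear map on $\RR^{N\times d}$ by
\[
g(K)x=\sum_i k_ik_i^\top x\,g(\lambda_i),\qquad\text{where } K=\sum_i\lambda_ik_ik_i^\top\text{ is the eigendecomposition},
\]
and define $g(S)$ on $\RR^{D\times d}$ in the same way. The proof of Theorem~\ref{thm:limit} shows that the right filter is $\rho^{-1}$, set to zero where $\nu_s$ lives. The recoverable part of $U$ lies near the bottom of the spectrum of its foreground block. Because $\rho$ is unknown, we need to compare filters without access to the true scores.

\subsection{Decoys}
Treat the first $\ell$ background samples as if they were foreground samples, and call them \emph{decoys}. Their true scores are zero, so the scores that a method assigns to them reveal its error. For a unit vector $v$ supported on the first $n+\ell$ coordinates, set
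\[
\widehat q(v)=1-\frac{n+\ell-d}{\ell}\sum_{j=n+1}^{n+\ell}v_j^2.
\]
\begin{lemma}\label{lem:decoy}
In model \eqref{eq:model} with $n\ge d$, let $0<\varepsilon\le1/20$. Let $V\subset\RR^{n+\ell}$ be a data-dependent subspace of dimension at most $\varepsilon^2\ell$ that is equivariant under orthogonal transformations of the first $n+\ell$ rows of $M$. With probability at least $1-4e^{-\varepsilon^2\ell/2}$,
\[
\big|\widehat q(v)-\|U^\top v\|^2\big|\le10\varepsilon\quad\text{for every unit vector }v\in V.
\]
\end{lemma}
See Appendix~\ref{pf:decoy} for the proof.

\begin{remark}
The span of the CPCA scores is equivariant in this sense. Run CPCA with $\ell\ge d/\varepsilon^2$ decoys at $J$ values of $\gamma$, and keep the run with the largest sum of $\widehat q$ over an orthonormal basis of its scores. With probability at least $1-4Je^{-\varepsilon^2\ell/2}$, its score accuracy is within $20d\varepsilon$ of the best of these runs. This holds in finite samples, for every $\Sigma$, $W$ and $D$.
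\end{remark}

\subsection{The estimator}
List the symmetric $d\times d$ matrix polynomials with rational coefficients as $g_1,g_2,\dots$, in order of description length.

\medskip\noindent\textbf{Scores.} For each $i\le N$ and each $\varepsilon=1/j$ with integer $20\le j\le20+N^{1/4}$:
\begin{enumerate}
\item Use $\ell=\lceil\varepsilon m\rceil$ decoys, and put $p=\lfloor\varepsilon^2\ell/d\rfloor$.
\item Compress $g_i(K)$ to the matrices supported on the first $n+\ell$ rows. Take the eigenvectors whose eigenvalues are strictly below the $(p+1)$st smallest one. Let $V$ be the span of their columns.
\item Find an orthonormal system of at most $d$ vectors in $V$ that maximizes $\sum\widehat q(v)$, and give it the rating $\sum\widehat q(v)-10d\varepsilon$.
\end{enumerate}
Let $\widehat\Pi^{\rm sc}$ project onto the span of the highest-rated system. Ties are broken by a rule that depends only on $K$.

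\medskip\noindent\textbf{Loadings.} Set aside $\lceil\sqrt N\rceil$ samples from each group, and compute $M$, $S$ and $\widehat\Pi^{\rm sc}$ from the rest. Let $\mathcal L$ be the span of the vectors $S^jM^\top v$, with $0\le j\le\log N$ and $v$ in the range of $\widehat\Pi^{\rm sc}$. Project the held-out samples onto $\mathcal L$ and run CPCA within $\mathcal L$ with $\gamma=1$. Let $\widehat\Pi^{\rm ld}$ project onto the leading $\min(d,\dim\mathcal L)$ components.

\medskip
The procedure solves polynomially many eigenproblems of polynomial size. Its only inputs are $X$, $Y$ and $d$.

\begin{theorem}\label{thm:adapt}
Under Assumption~\ref{as}, $\EE\|\widehat\Pi^{\rm sc}U\|_F^2$ and $\EE\|\widehat\Pi^{\rm ld}W\|_F^2$ converge to the two limits in \eqref{eq:limit}. Consequently, for fixed $d,\kappa,\alpha,c$,
\[
\sup\big|\cV_N^{\rm sc}-\EE\|\widehat\Pi^{\rm sc}U\|_F^2\big|\to0,\qquad
\sup\big|\cV_N^{\rm ld}-\EE\|\widehat\Pi^{\rm ld}W\|_F^2\big|\to0,
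\]
where the suprema are over all $(\Sigma,W)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\|W\|_{\rm op}^2\le\kappa$.
\end{theorem}
See Appendix~\ref{pf:adapt} for the proof. In particular, there is no gap in this model between what the oracle can achieve and what can be achieved efficiently.

\section{Discussion}
For Gaussian data with a contrast of fixed rank, we determined how much foreground-specific structure can be recovered in the proportional regime, and we attained that limit adaptively. The results change the question of tuning. The object to choose is a function of the pooled spectrum, and a scalar $\gamma$ reaches only a small family of such functions. Decoys make the larger choice possible without labels.

Some questions remain. First, Theorem~\ref{thm:adapt} gives no rate of convergence. The list of filters was chosen for generality, and we have not tested the estimator numerically. A practical version would search a smaller family, such as splines, with the same decoy criterion. Second, our proofs use Gaussianity, and the oracle knows nothing about the coordinate system of the features. Clustered scores or sparse loadings may allow higher accuracy. Finally, it would be useful to treat growing $d$, missing entries, and variation that is specific to the background.

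\section{Appendix}
Constants $C$ may change from line to line. They are absolute in Appendix~\ref{pf:fail}. Elsewhere they may depend on $d,\kappa,\alpha,c$.

\subsection{Proof of Theorem \ref{thm:fail}}\label{pf:fail}
We use the following bound \citep{davidson}. The singular values of a $q\times p$ standard Gaussian matrix with $p\le q$ lie in
\begin{equation}\label{eq:ds}
[\sqrt q-\sqrt p-t,\ \sqrt q+\sqrt p+t]
\end{equation}
with probability at least $1-2e^{-t^2/2}$. The estimates below hold on one event, not depending on $\gamma$, whose probability tends to one.

(1) Since $m<3N/4$, some unit vector supported on the first $3N/4$ coordinates is annihilated by $Y$. It can be chosen independently of $X$. So the leading eigenvalue $\theta$ satisfies $L^2/2\le\theta\le\|C_X\|_{\rm op}\le CL^2$. Put $b=\gamma Yv/m$, so that $Y^\top b=C_Xv-\theta v$ has norm at most $CL^2$. The first $3N/4$ columns of $Y$ give $\|Y^\top b\|\ge L\sqrt N\|b\|/C$. Hence
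\[
|e_D^\top Y^\top b|\le C\sqrt N\|b\|\le CL.
\]
Also $|e_D^\top C_Xv|\le(e_D^\top C_Xe_D)^{1/2}\|C_X\|_{\rm op}^{1/2}\le CL^{3/2}$. Therefore $\theta|v_D|\le CL^{3/2}$, and $v_D^2\le C/L$.

(2) Split $M=[M_1,M_2,M_3]$ into blocks of $3N/4$, $N/4-1$ and $1$ columns. The singular values of $M_1$ are at least $L/C$, and $\|M_2\|_{\rm op}\le C$. So the top $3N/4$ eigenvalues of $S$ are at least $L^2/C$, and the bottom $N/4-1$ are at most $C$. Since $e_D^\top Se_D\le CL$, the projection of $e_D$ onto the top group of eigenvectors has squared norm at most $C/L$.

A unit vector $x$ in the span of the bottom group has $\|Mx\|\le C$. The space $\col(M_1)^\perp$ is uniformly distributed, has dimension $N/4$, and is independent of $M_3$. Projecting $Mx$ onto it gives $\sqrt L\,|x_D|\le C$. So the bottom group also carries squared norm at most $C/L$, and the rest of $e_D$ lies along the remaining eigenvector. \qed

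\subsection{Preliminaries for the remaining proofs}\label{pf:prelim}
\paragraph{A reference model.} Fix integers $k\le m$ with $k/N\to a\in[0,\alpha]$. Replace $(\Sigma,W)$ by $(O\Sigma O^\top,OW)$, with $O$ Haar distributed, and keep the names $\Sigma,W$. Let $A\subset\RR^N$ be a uniformly random subspace of codimension $k$, with projection $P$. Write $A^d$ for the matrices whose $d$ columns lie in $A$. Let $U$ be a uniformly random orthonormal $d$-frame in $A$. Let $\Lambda$ be an independent copy of $(Z^\top Z/N)^{1/2}$, so that $\Lambda\to\sqrt\beta I$. Set
\[
M=U\Lambda W^\top+E,
\]
where, given the other variables, $E$ has independent $N(0,\Sigma/N)$ rows.

The law of $(O,U,\Lambda,M)$ does not depend on $k$. For $k=m$, rotating $A$ to the first $n$ coordinates gives model \eqref{eq:model} with a Haar prior on $O$. For $k=m-\ell$, it gives the same model followed by a uniform rotation of the first $n+\ell$ rows. We use the notation
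\[
r=M^\top U,\quad e=E^\top U=r-W\Lambda,\quad S_0=S-rr^\top=E^\top(I-UU^\top)E,\quad W'=\Sigma^{-1}W.
\]
Given $(O,U,\Lambda)$, the matrix $e$ has independent $N(0,\Sigma/N)$ columns and is independent of $S_0$.

Let $\cF=\sigma(M,\Lambda,A)$ and $\cF_1=\sigma(\cF,U)$. For a suitable constant $C_0$, the event $\{\|M\|_{\rm op}\le C_0,\ \|\Lambda\|_{\rm op}\le2\}$ has probability tending to one, and we condition on it. This does not change conditional laws given $\cF$ or any larger $\sigma$-field. It changes bounded expectations by $o(1)$.

\paragraph{Thin and diffuse parts.} We take limits in $N$ along an arbitrary nonprincipal ultrafilter. Our final identities and bounds do not depend on the ultrafilter, so they hold as ordinary limits. Consider uniformly bounded sequences $x=(x_N)$ of random matrices in $\RR^{N\times d}$, or in $\RR^{D\times d}$, with
\[
\langle x,y\rangle=\lim\EE\tr(x_N^\top y_N).
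\]
Let $\HH$ denote either Hilbert completion. For elements of $\HH$, $\|\cdot\|$ is the Hilbert norm.

An \emph{$\cF$-operator} is a uniformly bounded sequence of $\cF$-measurable linear maps between these matrix spaces. It acts boundedly on $\HH$. For a map of one matrix space to itself, put $\tau(\bG)=\lim N^{-1}\EE\tr\bG_N$. A \emph{small projection} is an $\cF$-operator $\Pi$ that consists of orthogonal projections and has $\tau(\Pi)=0$.

Call $x\in\HH$ \emph{diffuse} if $\Pi x=0$ for every small $\Pi$. Call it \emph{thin} if it lies in the closed span of the ranges of small projections. These two subspaces are orthogonal complements, and we write $x=\bar x+x^\circ$ with $\bar x$ thin and $x^\circ$ diffuse. The same definitions apply to $\cF_1$, and $\cF_1$-diffuse vectors are diffuse. We need three properties.
\begin{itemize}
\item[(P1)] For small $\Pi$, $\Pi x=\Pi\bar x$. In particular $\|\Pi x\|\le\|\bar x\|$.
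\item[(P2)] For an $\cF$-operator $\bG$, the thin part of $\bG x$ is $\bG\bar x$.
\item[(P3)] If $x$ is diffuse and $\Pi^j$ are $\cF$-measurable projections with $\tau(\Pi^j)\to0$, then $\Pi^jx\to0$.
\end{itemize}
The first is immediate. For (P2), linear maps do not increase dimension, so both $\bG$ and $\bG^\top$ preserve thin vectors. For (P3), suppose after passing to a subsequence that $\|\Pi^jx\|>3\delta$ for all $j$. Take a bounded sequence $y$ with $\|x-y\|<\delta$. Let $\Pi_N=\Pi_N^j$, where $j\le N$ is the largest index with
\[
N^{-1}\EE\tr\Pi_N^j\le\tau(\Pi^j)+1/j\quad\text{and}\quad\EE\|\Pi^j_Ny_N\|_F^2>4\delta^2,
\]
and let $\Pi_N=0$ if there is none. Then $\Pi$ is small and $\|\Pi x\|>\delta$, a contradiction.

\paragraph{Integration by parts.} Put $\Theta=U\Omega-\sqrt\beta MW'$.
\begin{lemma}\label{lem:stein}
Let the linear maps $\bG$ and matrices $y$ be uniformly bounded and $\sigma(\cF,O)$-measurable, with values in $A^d$. Then
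\[
\langle\Theta-aU,\ \bG U+y\rangle=\tau(\bG).
\]
\end{lemma}
\begin{proof}
Given $(\cF,O)$, the density of $U$ on the manifold of orthonormal frames in $A$ is proportional to $\exp(N\tr U^\top\Xi)$, where $\Xi=MW'\Lambda$. Put $w=\bG U+y$ and consider the tangent vector field $(P-UU^\top)w$. Its derivative in a direction $x$ is
\[
(P-UU^\top)\bG x-xU^\top w-Ux^\top w.
\]
The tangent space is the orthogonal sum of $\{x\in A^d:U^\top x=0\}$ and a space of dimension $d(d-1)/2$. So the divergence is $\tr\bG-(N-k)\tr(U^\top w)+O(1)$. The divergence theorem gives
\[
\tau(\bG)=\langle(1-a)U-\Xi+UU^\top\Xi,\ w\rangle.
\]
Finally, $U^\top\Xi=(W\Lambda+e)^\top W'\Lambda\to\Omega-I$ in probability.
\end{proof}

\subsection{Proof of Lemma \ref{lem:measures}}\label{pf:measures}
Let $R_0=(S_0-\zeta I)^{-1}$ and $R=(S-\zeta I)^{-1}$, with $\operatorname{Im}\zeta>0$. We apply the following result of \citet{rubio} conditionally on $O$. For deterministic matrices $B$ of bounded nuclear norm,
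\[
\tr B\big[R_0+\zeta^{-1}(I+s\Sigma)^{-1}\big]\to0\quad\text{in probability}.
\]
Together with concentration of Gaussian linear and quadratic forms in $e$, this shows that $b_1^\top R_0b_2$ has a deterministic limit for all $b_1,b_2\in\{r,W,W'\}$. In particular,
\[
I+r^\top R_0r\to-\zeta^{-1}(s^{-1}I+\beta\Gamma),\qquad r^\top R_0W\to-\zeta^{-1}\sqrt\beta\,\Gamma.
\]
The Woodbury formula gives
\[
U^\top(K-\zeta I)^{-1}U=-\zeta^{-1}(I+r^\top R_0r)^{-1},\qquad r^\top RW=(I+r^\top R_0r)^{-1}r^\top R_0W.
\]
The first identity shows that the inverse is bounded, and \eqref{eq:stieltjes} follows. Woodbury also shows that the joint spectral measure of $[r,W,W']$ with respect to $S$ converges weakly in probability to a deterministic limit. We will use this again.

For continuous $g$, Lemma~\ref{lem:stein} with $k=0$ gives
\begin{equation}\label{eq:theta}
\langle\Theta,g(K)U\rangle=\int\tr g\,d\mu,\qquad\langle\Theta,g(K)\Theta\rangle=\int\tr(\Omega g)\,d\mu.
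\end{equation}
These identities do not involve $A$, so they hold for every $k$. For $g\succeq0$ and $x=U-\Theta\Omega^{-1}$, they give
\[
0\le\langle x,g(K)x\rangle=\int\tr\big[g\,(d\nu-\Omega^{-1}d\mu)\big].
\]
Hence $\nu\succeq\Omega^{-1}\mu$.

Let $\cK\subset\HH$ be the closure of $\{g(S)r:g\text{ continuous}\}$. Since $\|g(S)r\|^2=\int\lambda\tr(g^\top d\nu\,g)$, this space is isometric to the matrix-valued $L^2$ space of $\lambda\,d\nu$. Let $h$ represent the projection of $W$ onto $\cK$. Pairing with $g(S)r$ gives $d\xi=\lambda\,d\nu\,h$. \qed

\subsection{Proof of Lemma \ref{lem:fixed}}\label{pf:fixed}
Let $\varphi=0$ on a $\mu$-null set that carries $\nu_s$, and $\varphi=\rho^{-1}$ elsewhere. We may take $0\preceq\varphi\preceq\Omega$, and $\varphi\,d\nu=I\,d\mu$. For $T\succeq0$ define
\[
F(T)=\Big[\int(\varphi+T)^{-1}d\mu\Big]^{-1}-I.
\]
Equation \eqref{eq:fixed} reads $T=aF(T)$. Since $(\varphi+T)^{-1}\preceq\rho$ and $\int\rho\,d\mu\preceq I$, the map $F$ is continuous and $F\succeq0$. We also have
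\[
v^\top(F(T)+I)v=\min\Big\{\int x^\top(\varphi+T)x\,d\mu:\ \int x\,d\mu=v\Big\}.
\]
So $F$ is monotone and concave, and $F(T)\preceq T+\Omega-I$.

Every $T$ with $T\preceq aF(T)$ is therefore at most $T^0=\frac a{1-a}(\Omega-I)$, and $aF(T^0)\preceq T^0$. The iterates of $aF$ started at $T^0$ decrease to a fixed point $T_a$ that dominates every such $T$. In particular, $T_a$ is the largest solution and is nondecreasing in $a$.

Next we show that for each $t\in(0,1)$ there is $\delta>0$ with
\begin{equation}\label{eq:strict}
aF(tT_a)\succeq(1+\delta)\,tT_a.
\end{equation}
For a vector $v$, let $\psi(u)=v^\top(aF(uT_a)-uT_a)v$. This function is concave, nonnegative on $[0,1]$, and real analytic on $(0,\infty)$. If $\psi(t)=0$, then $\psi$ vanishes on $[0,1]$ and hence everywhere. But $\psi(u)\le C\|v\|^2-(1-a)u\,v^\top T_av$, so $T_av=0$. Thus the kernel of the positive semidefinite matrix $aF(tT_a)-tT_a$ lies in the kernel of $T_a$, which proves \eqref{eq:strict}. It follows that $tT_a\preceq T_{a'}\preceq T_a$ for $a/(1+\delta)\le a'\le a$. This gives left-continuity. \qed

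\medskip
We record a comparison principle for later use. For $T,T'\succeq0$, $\zeta>0$ and $0\le\zeta'\le\zeta$,
\begin{equation}\label{eq:compare}
T=\zeta I+aF(T)\ \text{ and }\ T'=\zeta'I+aF(T')\quad\Longrightarrow\quad T'\preceq T.
\end{equation}
Indeed, take the largest $t\le1$ with $tT'\preceq T$. Monotonicity and concavity give $T\succeq\zeta I+taF(T')\succeq tT'+(1-t)\zeta I$, which forces $t=1$.

\subsection{Proof of Theorem \ref{thm:limit}}\label{pf:limit}
We prove three lemmas and then compute the thin parts of $U$ and $W$. The first lemma is deterministic. Write $\|\cdot\|_*$ for the nuclear norm.

\begin{lemma}\label{lem:mw}
Let $\Psi(S,b)$ be defined for symmetric $S$ and for $b$ in an ${\rm O}(D)$-orbit in $\RR^{D\times q}$. Suppose that $\Psi$ is convex and $1$-Lipschitz in $S$ for $\|\cdot\|_*$, and that $\Psi(RSR^\top,Rb)=\Psi(S,b)$ for all orthogonal $R$. Let $\tilde S$ be symmetric with $\|S-\tilde S\|_{\rm op}\le\eta\le1$. Let $V_i$ be mutually orthogonal subspaces of dimension greater than $2q$, each contained in an eigenspace of $\tilde S$. Then every $R\in\prod_i{\rm O}(V_i)$, extended by the identity, satisfies
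\[
|\Psi(S,Rb)-\Psi(S,b)|\le C_q\,(1+\|\tilde S\|_{\rm op})\sqrt\eta.
\]
\end{lemma}
\begin{proof}
In each $V_i$, at most $q$ Householder reflections carry the components of the columns of $b$ to those of $Rb$. Their normals lie in the span of these $2q$ components. Choose a unit vector $u'\in V_i$ orthogonal to that span. On the span, the reflection with unit normal $u$ agrees with $\exp(\pi(uu'^\top-u'u^\top))$. Treating all $i$ at once, we reach $Rb$ from $b$ in $q$ steps of the form $b\mapsto e^{\pi J}b$. Here $J$ is skew-symmetric, commutes with $\tilde S$, and satisfies $J^3=-J$. Since $e^{\pi J}=e^{-\pi J}$ is an involution, it suffices to bound $\Psi(S,e^{\pi J}b)-\Psi(S,b)$ from below for every $b$.

Let $P_l$ project onto the span of the columns of $\tilde S^jJb$ and $\tilde S^jJ^2b$ for $0\le j<l$. This span is $J$-invariant, so $P_l$ commutes with $J$. Put
\[
L=\lceil\eta^{-1/2}\rceil,\qquad\Upsilon=\frac1L\sum_{l=1}^LP_l,\qquad J'=J\Upsilon.
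\]
Then $J'$ is skew-symmetric, with operator norm at most $1$ and rank at most $2qL$. Because $\Upsilon$ fixes $Jb$ and $J^2b$, we have $e^{\pi J'}b=e^{-\pi J'}b=e^{\pi J}b$.

The matrix $\tilde S$ is block tridiagonal with respect to $P_1,P_2-P_1,\dots,P_L-P_{L-1},I-P_L$. On these blocks $\Upsilon$ equals $1,1-1/L,\dots,1/L,0$. So $[\Upsilon,[\Upsilon,\tilde S]]$ is $L^{-2}$ times the off-diagonal part of $\tilde S$, which consists of $2L$ blocks of rank at most $2q$. Since $[J',[J',\tilde S]]=J^2[\Upsilon,[\Upsilon,\tilde S]]$,
\[
\|[J',[J',S]]\|_*\le\frac{4q\|\tilde S\|_{\rm op}}{L}+4\|J'\|_*\,\eta\le C_q(1+\|\tilde S\|_{\rm op})\sqrt\eta.
\]
Let $S_\pm=e^{\mp\pi J'}Se^{\pm\pi J'}$. In Taylor's formula the first-order terms of $S_+$ and $S_-$ cancel, so $\|\frac12(S_++S_-)-S\|_*\le\frac{\pi^2}2\|[J',[J',S]]\|_*$. Invariance, convexity and the Lipschitz bound now give
\[
\Psi(S,e^{\pi J}b)=\frac{\Psi(S_+,b)+\Psi(S_-,b)}2\ge\Psi(S,b)-\frac{\pi^2}2\|[J',[J',S]]\|_*.\qedhere
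\]
\end{proof}

The function $\varphi$ need not be continuous, so we define a substitute for $\varphi(K)$. Take continuous, uniformly bounded $\varphi_j\succeq0$ that converge to $\varphi$ in $L^2(\tr\nu)$, and hence in $L^2(\mu)$. Put $\Phi=\varphi_{j(N)}(K)$, where $j(N)\to\infty$ so slowly that
\[
\|(\Phi-\varphi_i(K))U\|\to0\quad\text{and}\quad\tau\big((\Phi-\varphi_i(K))^2\big)\to0\qquad\text{as }i\to\infty.
\]
For $b\in\{W,W',e\}$, let $b^\perp$ be the component of $b$ orthogonal to $\cK$ in $\HH$.

\begin{lemma}\label{lem:diffuse}
The vectors $W^\perp$ and $\Theta-\Phi U$ are $\cF_1$-diffuse.
\end{lemma}
\begin{proof}
Let $\cK_U$ be the closure of $\{g(K)U\}$. By \eqref{eq:theta} and $\varphi\,d\nu=I\,d\mu$, the projection of $\Theta$ onto $\cK_U$ is $\Phi U$. Since $M\cK\subset\cK_U$ and $M^\top\cK_U\subset\cK$, it follows that
\[
\Theta-\Phi U=-\sqrt\beta\,MW'^\perp.
\]
By the polar decomposition of $M$ and (P2), it is enough to show that $x=w(S)b^\perp$ is $\cF_1$-diffuse in two cases: $(w,b)=(1,W)$ and $(w,b)=(\sqrt{\cdot},W')$.

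\emph{Step 1: $x$ has a bounded spectral density.} Let $\mu_S=\mu+(c-1)\delta_0$, the limit of $N^{-1}\sum_i\delta_{\lambda_i(S)}$. We claim that, for scalar continuous $f$,
\begin{equation}\label{eq:density}
\|f(S)x\|^2\le C_1\int f^2\,d\mu_S.
\end{equation}
In the first case, let $\mathcal C$ be the closed span of all $g(S)r$ and $g(S)W$. For $y\in\mathcal C$, the matrix $r^\top y$ has a deterministic limit, which is zero if $y\perp\cK$. So $S_0=S-rr^\top$ preserves $\mathcal C$ and $\cK$, and it agrees with $S$ on $\mathcal C\ominus\cK$. Also $e^\perp=-\sqrt\beta W^\perp$. The independence of $e$ and $S_0$ then gives
\[
\beta\|f(S)x\|^2=\|f(S_0)e^\perp\|^2\le\|f(S_0)e\|^2\le d\kappa\int f^2d\mu_S.
\]
In the second case, \eqref{eq:theta} gives
\[
\beta\|f(S)x\|^2=\|f(K)(\Theta-\Phi U)\|^2\le\|f(K)\Theta\|^2=\tr\Omega\int f^2d\mu.
\]
The spectral measure of $x=S^{1/2}W'^\perp$ has no atom at zero, so we may replace $\mu$ by $\mu_S$.

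\emph{Step 2: approximation in narrow bands.} Partition $[0,C_0^2]$ into finitely many intervals $I_0\ni0,I_1,\dots$ of length at most $\eta$. Choose the division points to avoid the atoms of $\mu_S$ and of the limiting spectral measure of $[r,W,W']$. Let $Q_i$ be the spectral projection of $S$ for $I_i$. Pick $\lambda_i\in I_i$ and put $\tilde S=\sum_i\lambda_iQ_i$.

Retain only the indices with $\mu_S(I_i)>0$. For the others, $Q_ix=0$ by \eqref{eq:density}. For retained $i\ge1$, let $V_i$ be the orthogonal complement of $\col(Q_ir)$ in the range of $Q_i$. If $0$ is retained, let $V_0$ be the range of $Q_0$. Let $\Pi_i$ project onto $V_i$, and put $y_i=w(\lambda_i)\Pi_ib$.

For retained $i\ge1$ we have $r^\top Q_ir\to\int_{I_i}\lambda\,d\nu\succ0$ and $r^\top Q_ib^\perp\to0$. Hence, for every retained $i$, $\Pi_ib^\perp=Q_ib^\perp$ in $\HH$, and $\|y_i\|_F$ converges in probability to $\|y_i\|$. The uniformly bounded operators $\sum_iw(\lambda_i)\Pi_i$ tend to zero on $\cK$ as $\eta\to0$. To see this on $g(S)r$, replace $g(S)$ by $g(\tilde S)$, and use $\Pi_ir=0$ for $i\ge1$ and $\|Q_0r\|_F^2\le d\eta$. It follows that $\sum_iy_i\to x$ in $\HH$ as $\eta\to0$.

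Now also discard the indices with $\|y_i\|^2>4C_1\mu_S(I_i)$. By \eqref{eq:density}, these satisfy $\|y_i\|\le2\|y_i-Q_ix\|$. So the sum $y$ of the remaining $y_i$ still tends to $x$. With probability tending to one, all remaining $i$ satisfy
\begin{equation}\label{eq:good}
\dim V_i>4d,\qquad\|y_i\|_F^2\le5C_1\dim V_i/N.
\end{equation}

\emph{Step 3: random rotation within the bands.} The prior law of $\mathbf b=[W,W']$ is uniform on an orbit. Given $\cF_1$, its density with respect to that law is proportional to
\[
\exp\big(N\Psi(S,\mathbf b)+N\tr(r^\top W'\Lambda)\big),\qquad
\Psi(S,\mathbf b)=\frac1N\log\EE_O\Big[e^{-\frac N2\tr(S\Sigma^{-1})}\ \Big|\ \mathbf b\Big].
\]
Here the expectation is under the prior, with $S$ held fixed, so $O$ is uniform on a coset of a stabilizer. The function $\Psi$ is invariant under joint rotations, convex in $S$, and $\kappa/2$-Lipschitz for the nuclear norm.

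Every $R\in\prod_i{\rm O}(V_i)$ satisfies $\|R^\top r-r\|_F\le2\sqrt{d\eta}$. By Lemma~\ref{lem:mw}, replacing $\mathbf b$ by $R\mathbf b$ therefore changes the posterior density by a factor of at most $e^{CN\sqrt\eta}$. So the posterior probability of any event for $\mathbf b$ is at most $e^{CN\sqrt\eta}$ times its probability for $R\mathbf b$, where $R$ is independent and Haar distributed on this group. The replacement sends $y$ to $Ry$ and preserves \eqref{eq:good}.

Under \eqref{eq:good}, each column of $Ry$ is a sum of independent vectors, uniform on spheres in the $V_i$. Its inner product with any fixed unit vector is sub-Gaussian with variance proxy $5C_1/N$. Let $\Pi$ be a small projection for $\cF_1$. Its rank is at most $\sqrt\eta N$ with probability tending to one. A $1/2$-net of the unit sphere in its range gives
\[
\Pr(\|\Pi y\|_F>t)\le C\,e^{CN\sqrt\eta}\,5^{\sqrt\eta N}e^{-Nt^2/C}+o(1).
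\]
The constants do not depend on $\eta$, and $y$ is bounded, so $\|\Pi y\|\le C\eta^{1/4}$. Letting $\eta\to0$ gives $\Pi x=0$.
\end{proof}

Define the symmetric $\cF$-operator $\bB=P(\Phi-aI)P$. We take functions of $\bB$ on $A^d$ and extend them by zero. We claim that, for every $\cF$-operator $\bG$ with values in $A^d$,
\begin{equation}\label{eq:key}
\langle\bB U,\bG U\rangle=\tau(\bG),\qquad\bB\bar U=0.
\end{equation}
The vector $\bG U$ is $\cF_1$-measurable, so it is $\cF_1$-thin and orthogonal to $\Theta-\Phi U$. Lemma~\ref{lem:stein} then gives the first identity.

For the second, let $\Pi$ be small with range in $A^d$. Write $\Pi(\Theta-aU)=\bG U+y$, where $\bG x=\Pi(x(\Omega-aI))$ and $y=-\sqrt\beta\,\Pi MW'$. Lemma~\ref{lem:stein} gives $\|\Pi(\Theta-aU)\|^2=\tau(\bG)=0$. For a general small $\Pi$, apply this to the projection onto the range of $P\Pi$. Thus $P(\Theta-aU)$ is diffuse. By Lemma~\ref{lem:diffuse}, $\bB U$ is diffuse too, and (P2) gives $\bB\bar U=0$.

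\begin{lemma}\label{lem:resolvent}
For $a\in(0,\alpha]$ and continuous $g$,
\[
\langle U^\circ,g(K)U^\circ\rangle=\int\tr\big[g\,(\varphi+T_a)^{-1}\big]d\mu.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:key} and (P2), $\langle\bB U^\circ,\bG U^\circ\rangle=\tau(\bG)$. Define positive measures $\pi$ and $\pi^\circ$ by $\int f\,d\pi=\tau(f(\bB))$ and $\int f\,d\pi^\circ=\langle U^\circ,f(\bB)U^\circ\rangle$. Taking $\bG=f(\bB)$ gives $d\pi(t)=t\,d\pi^\circ(t)$. So both measures vanish on $(-\infty,0)$, and $\pi(\{0\})=0$. By (P3), $\pi^\circ(\{0\})=0$ as well.

For real $\zeta>0$, let $\bR_\zeta=(\bB_++\zeta I)^{-1}$, where $\bB_+$ is the positive part of $\bB$. Then $\bR_\zeta\bB U^\circ\to U^\circ$ as $\zeta\downarrow0$. Taking $\bG=\bR_\zeta g(K)$ gives
\begin{equation}\label{eq:zeta}
\langle U^\circ,g(K)U^\circ\rangle=\lim_{\zeta\downarrow0}\tau(\bR_\zeta g(K)).
\end{equation}
Define the $d\times d$ matrix $\Delta(\zeta)$ by $\tr(\Delta(\zeta)g)=\tau(\bR_\zeta g(K))$ for constant $g$. It is positive definite, real analytic and decreasing in $\zeta$. For constant $g\succeq0$, the left side of \eqref{eq:zeta} is at most $\langle U,Ug\rangle=\tr g$. Hence $\Delta(\zeta)\preceq I$, and
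\[
T(\zeta):=(\zeta-a)I+a\Delta(\zeta)^{-1}\succeq\zeta I.
\]
We claim that, for all $\zeta>0$,
\begin{equation}\label{eq:equiv}
\tau(\bR_\zeta g(K))=\int\tr\big[g\,(\varphi+T(\zeta))^{-1}\big]d\mu.
\end{equation}
Both sides are real analytic on $(0,\infty)$, so it suffices to treat $\zeta\ge2$.

In that range, $\bN=\Phi+(\zeta-a)I\succeq I$. As $\pi$ lives on $[0,\infty)$, we may replace $\bR_\zeta$ by the inverse of the compression of $\bN$ to $A^d$. Let $\omega_1,\dots,\omega_k$ be standard Gaussian vectors in $\RR^N$, independent of each other and of $(M,U)$, and let $A'=\{\omega_1,\dots,\omega_k\}^\perp$. We can realize $A$ as $\col(U)\oplus(A'\cap\col(U)^\perp)$. Replacing $A$ by $A'$ changes the inverse by an operator of bounded norm and rank. So let $\bR$ be the inverse of the compression of $\bN$ to $(A')^d$, extended by zero. Let $\bR_j$ be the same operator with $\omega_j$ omitted. Identifying $\omega_j$ with the map $v\mapsto\omega_jv^\top$ from $\RR^d$ to $\RR^{N\times d}$, we have
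\begin{equation}\label{eq:loo}
I-\bR\bN=\sum_{j=1}^k\bR_j\omega_j(\omega_j^\top\bR_j\omega_j)^{-1}\omega_j^\top.
\end{equation}
Indeed, both sides take values in $\bN^{-1}$ applied to the span of the ranges of the $\omega_i$. Both become $\omega_i^\top$ when multiplied on the left by $\omega_i^\top$. These two properties determine the operator.

Let $\Delta_N$ be $N^{-1}$ times the partial trace of $\bR$ over $\RR^N$, so that $I/C_\zeta\preceq\Delta_N\preceq I$. Let it act on $\RR^{N\times d}$ by right multiplication, and put $\bX=(\bN+a\Delta_N^{-1})^{-1}g(K)$. Omitting $\omega_j$ changes $\bR$ by rank at most $d$. It therefore changes $\Delta_N$ and $\bX$ by $O(1/N)$ in operator norm. By concentration of Gaussian quadratic forms, the matrices $\omega_j^\top\bR_j\omega_j$ and $\omega_j^\top\bX\bR_j\omega_j$ equal the partial traces of $\bR$ and $\bX\bR$ up to $o_P(N)$, uniformly in $j$. Multiplying \eqref{eq:loo} by $\bX$ and taking traces gives
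\[
\tr\bX=\tr\big[\bR(\bN+a\Delta_N^{-1})\bX\big]+o_P(N)=\tr\big[\bR g(K)\big]+o_P(N).
\]
For constant $g$, this says that $T=(\zeta-a)I+a\Delta_N^{-1}$ solves $T=\zeta I+aF(T)$ up to $o_P(1)$. By \eqref{eq:compare}, the exact equation has at most one positive semidefinite solution. By compactness, $\Delta_N$ converges in probability to a constant, which must be $\Delta(\zeta)$. The same display for general $g$ is now \eqref{eq:equiv}.

Finally, \eqref{eq:equiv} with constant $g$ gives $T(\zeta)=\zeta I+aF(T(\zeta))$ for all $\zeta>0$. By \eqref{eq:compare}, $T(\zeta)$ decreases as $\zeta\downarrow0$ and dominates $T_a$. Its limit solves \eqref{eq:fixed}, so it equals $T_a$. The lemma follows from \eqref{eq:zeta} by dominated convergence, since $(\varphi+T(\zeta))^{-1}\preceq\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Lemma~\ref{lem:resolvent} with $g=I$, together with \eqref{eq:fixed}, gives
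\begin{equation}\label{eq:thinU}
\|\bar U\|^2=d-\tr\big[a(aI+T_a)^{-1}\big]=\tr\big[T_a(aI+T_a)^{-1}\big].
\end{equation}
Now take $k=m$, so that $\langle\bar U,g(K)\bar U\rangle=\int\tr(g\,d\bar\nu)$. Choose matrix polynomials $h_j\to h$ in $L^2(\lambda\,d\nu)$. Then $W=W^\perp+\lim_jh_j(S)M^\top U$. Lemma~\ref{lem:diffuse} and (P2) give
\begin{equation}\label{eq:thinW}
\bar W=\lim_jh_j(S)M^\top\bar U,\qquad\|\bar W\|^2=\int\lambda\tr(h^\top d\bar\nu\,h),
\end{equation}
where we used $0\preceq\bar\nu\preceq\nu$ to pass to the limit.

The worst-case accuracy over $O$ is at most the accuracy under the Haar prior. Any sequence of estimators of rank $o(N)$ is a small projection. By (P1), the limits of $\cV_N^{\rm sc}$ and $\cV_N^{\rm ld}$ are at most $\|\bar U\|^2$ and $\|\bar W\|^2$. Appendix~\ref{pf:adapt} shows that the estimators of Section~\ref{sec:method} attain these values uniformly in $O$, which completes the proof.
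\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}\label{pf:threshold}
We first show that $T=T_\alpha$ is nonzero exactly when $\alpha\chi>1$. If $\nu_s\ne0$, then $F(0)\ne0$, so $T\neq0$. Assume now that $\nu_s=0$, so that $\int\rho\,d\mu=I$ and $F(0)=0$.

Suppose that $T\ne0$ and $\chi<\infty$. Then $\rho\in L^2(\mu)$, and $F(tT)/t\to\int\rho T\rho\,d\mu$ as $t\downarrow0$. Concavity and \eqref{eq:strict} give
\[
\alpha\int\rho T\rho\,d\mu\succeq2\alpha F(T/2)\succeq(1+\delta)T.
\]
Taking the trace against $T$ shows that $\alpha\chi>1$.

Conversely, suppose that $\alpha\int\tr(B\rho B\rho)\,d\mu>1$ for some $B\succeq0$ with $\|B\|_F=1$. On the positive semidefinite cone, consider
\[
\phi(T')=\alpha\log\det(I+T'/\alpha)-\int\log\det(I+T'\rho)\,d\mu.
\]
Apply Fatou's lemma to the nonnegative functions $t^{-2}[t\tr(B\rho)-\log\det(I+tB\rho)]$. It gives $\liminf_{t\downarrow0}\phi(tB)/t^2>0$. Also $\phi\to-\infty$ at infinity, because $\rho\succeq\Omega^{-1}$ and $\alpha<1$. So $\phi$ has a maximizer $T'\ne0$. Its gradient there,
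\[
\nabla=\alpha(\alpha I+T')^{-1}-\int(\varphi+T')^{-1}d\mu,
\]
satisfies $\nabla\preceq0$ and $\nabla T'=0$. For $v\in\ker T'$ we have $v^\top\nabla v\ge0$, and so $\nabla v=0$. Hence $\nabla=0$, and $T'$ is a nonzero solution of \eqref{eq:fixed}.

If $T=0$, then $\bar\nu=0$ and both limits vanish. If $T\ne0$, the first limit is positive. Suppose that the second is zero. Since
\[
d\bar\nu=d\nu_s+\rho T^{1/2}(I+T^{1/2}\rho T^{1/2})^{-1}T^{1/2}\rho\,d\mu,
\]
we get $\lambda\,d\nu_s\,h=0$ and $\lambda T\rho h=0$ almost everywhere. So $T\,d\xi=0$. By \eqref{eq:stieltjes}, $T\nu=T\mu$, and hence $\rho T=T$. An eigenvector $v$ of $T$ with eigenvalue $t>0$ then has $\rho v=v$. Equation \eqref{eq:fixed} gives $1/(1+t)=\alpha/(\alpha+t)$, which is impossible for $\alpha<1$.

For $d=1$ we have $\chi=1+\chi^2(\nu\,\|\,\mu)$ and $1/\alpha-1=\lim n/m$. \qed

\subsection{Proof of Lemma \ref{lem:decoy}}\label{pf:decoy}
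Condition on $Z$. The space $\RR^{n+\ell}\ominus\col(U)$ has dimension $n+\ell-d$ and contains the decoy coordinates. Its orthogonal transformations preserve the law of $M$. By equivariance, $(I-UU^\top)V$ is uniformly distributed in this space, given its dimension. So it has the law of the range of a standard Gaussian matrix with $n+\ell-d$ rows and at most $\varepsilon^2\ell$ columns.

Apply \eqref{eq:ds} with $t=\varepsilon\sqrt\ell$ to this matrix and to its $\ell$ decoy rows. With the stated probability, for every unit $v\in V$, the number $1-\widehat q(v)$ equals $1-\|U^\top v\|^2$ times a factor in
\[
\Big[\Big(\frac{1-2\varepsilon}{1+2\varepsilon}\Big)^2,\Big(\frac{1+2\varepsilon}{1-2\varepsilon}\Big)^2\Big]\subset[1-10\varepsilon,1+10\varepsilon].
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}\label{pf:adapt}
\emph{Scores.} Every candidate subspace $V$ satisfies the hypotheses of Lemma~\ref{lem:decoy}. By a union bound, the conclusion of that lemma holds for all candidates except with probability $CN^{5/4}e^{-N^{1/4}/C}$. On that event, each rating is a lower bound for the accuracy of its system. One admissible system in $V$ is a basis of $\col(\Pi_VU)$, where $\Pi_V$ projects onto $V$. Hence, for every candidate,
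\begin{equation}\label{eq:select}
\|\widehat\Pi^{\rm sc}U\|_F^2\ge\|\Pi_VU\|_F^2-20d\varepsilon.
\end{equation}

Fix $\varepsilon$. By equivariance, we may compute $\EE\|\Pi_VU\|_F^2$ in the reference model with $k=m-\ell$ and $a=(1-\varepsilon)\alpha$. Given $\delta\in(0,1)$, choose a fixed $g=g_i$ with $\|(g(K)-\Phi)U\|\le\delta^2$. Let $\bB_g=P(g(K)-aI)P$, and let $\Pi$ be its spectral projection on $A^d$ for $(-\infty,\delta]$. By \eqref{eq:key} and (P2), $\|\bB_g\bar U\|\le\delta^2$. So $\|\bar U-\Pi\bar U\|\le\delta$, and
\[
\|\Pi U\|\ge\|\Pi\bar U\|\ge\|\bar U\|-\delta.
\]
The first identity in \eqref{eq:key} bounds the rank of $\Pi$:
\[
\tau(\Pi)=\langle\bB U,\Pi U\rangle\le\langle\bB_gU,\Pi U\rangle+\sqrt d\,\delta^2\le2d\delta.
\]
Since $p/N\to\varepsilon^3\alpha/d$, Markov's inequality shows that the rank exceeds $p$ with limiting probability at most $C\delta/\varepsilon^3$. When it does not, the range of $\Pi$ lies in $V^d$, and $\|\Pi_VU\|_F\ge\|\Pi U\|_F$. Letting $\delta\to0$ and using \eqref{eq:thinU} and \eqref{eq:select}, we obtain
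\[
\lim\EE\|\widehat\Pi^{\rm sc}U\|_F^2\ge\tr\big[T_a(aI+T_a)^{-1}\big]-20d\varepsilon.
\]
Now let $\varepsilon\to0$ and use the left-continuity in Lemma~\ref{lem:fixed}. The result matches the upper bound from Appendix~\ref{pf:limit}. The estimator depends only on $K$, so its expected accuracy is the same for all $O$.

\emph{Loadings.} Removing $2\lceil\sqrt N\rceil$ samples changes none of the limits in Assumption~\ref{as}. Work in the reference model of the remaining sample, with $k=m$. The result for scores says that $\|\widehat\Pi^{\rm sc}U\|=\|\bar U\|$. By (P1), this forces $\widehat\Pi^{\rm sc}\bar U=\bar U$. So the projection $\Pi_{\mathcal L}$ onto $\mathcal L$ fixes each $h_j(S)M^\top\bar U$ in \eqref{eq:thinW}, and it therefore fixes $\bar W$. As $\Pi_{\mathcal L}$ is small, $\|\Pi_{\mathcal L}W\|=\|\bar W\|$. By equivariance, the law of $\|\Pi_{\mathcal L}W\|_F$ is the same for all $O$.

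Given $O$, the held-out covariances $C_X'$ and $C_Y'$ are independent of $\mathcal L$. Thus
\[
\EE\big\|\Pi_{\mathcal L}(C_X'-C_Y'-WW^\top)\Pi_{\mathcal L}\big\|_F\le CN^{-1/4}\log N\to0.
\]
The matrix $\Pi_{\mathcal L}WW^\top\Pi_{\mathcal L}$ has rank at most $d$. So the leading components of its held-out estimate satisfy $\EE\|\widehat\Pi^{\rm ld}W\|_F^2=\EE\|\Pi_{\mathcal L}W\|_F^2+o(1)$, uniformly in $O$. This gives the second limit, and it completes the proof of Theorem~\ref{thm:limit} as well.

\emph{Uniformity.} If either supremum did not tend to zero, some sequence of instances would keep a positive gap. By compactness, a subsequence would satisfy Assumption~\ref{as}. Along it the oracle and the estimator have the same limit, a contradiction. \qed

\end{document}
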